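# A sharp information-retention law for data down-sampling under correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When measurement noise is correlated, a discarded sensor takes with it both its own signal and its help in cancelling the noise at other sensors. We ask how much of the Fisher Information Matrix (FIM) of $N$ sensors can always be kept by $c$ of them. Suppose the noise precision matrix is a sum of positive semidefinite terms, each involving at most $r$ sensors. Then the answer is the fraction $c/(c+r(N-c))$, up to a relative error $O(\sqrt{r^3K/c})$ for $K$ parameters. The statement holds in the Loewner order, for every forward model and every condition number of the noise, and the fraction cannot be increased. A deterministic greedy algorithm attains it. Independent sampling of groups of sensors attains it in expectation with no error term, under a distribution that does not depend on the forward model. Diagonally dominant precision matrices have $r=2$, so for them half of the sensors asymptotically keep a third of the information.

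**Keywords:** inverse problems, Fisher Information Matrix, correlated noise, factor width, sensor selection, barrier method

## 1. Introduction

Consider the recovery of a parameter $p\in\mathbb R^K$ from data
$$y(\xi)=\mathcal F(\xi,p)+\eta(\xi),\qquad \xi\in\Xi,\quad |\Xi|=N,$$
with noise $\eta\sim\mathcal N(0,\Gamma)$ and $\Gamma\succ0$. Let $G\in\mathbb R^{N\times K}$ be the Jacobian of $\mathcal F$ at a background parameter $p_*$. An experimenter who reads only the sensors in $S\subset\Xi$ has the Fisher Information Matrix (FIM)
$$\mathcal I(S)=G_S^\top(\Gamma_{SS})^{-1}G_S, \tag{1}$$
where $G_S$ and $\Gamma_{SS}$ are the restrictions to $S$. In the linearized model, $\mathcal I(S)^{-1}$ is the covariance of the best unbiased estimator.

Hellmuth, Klingenberg and Li [10] propose to seek small designs that reproduce the full-data FIM $\mathcal I(\Xi)$. For correlated noise they expand $G^\top\Gamma^{-1}G$ over pairs of sensors, sample pairs, and reweight them. This gives a Monte Carlo estimate of $\mathcal I(\Xi)$. Its weight matrix has zero diagonal, however, so it is not the precision matrix of any noise, and the estimate is a different object from (1). In Example 1 below the estimate is exact while the selected sensors carry almost no information.

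This leaves open what the selected data can deliver. Even for white noise, $c$ sensors may hold only the fraction $c/N$ of the information, so the comparison must allow a scalar factor. We ask:

> *What is the largest $\theta$ such that, for every forward model, some design with $|S|\le c$ satisfies $\mathcal I(S)\succeq\theta\,\mathcal I(\Xi)$?*

For unrestricted noise and $c<N$, the worst-case answer is zero. The three correlated noise models tested in [10] share a feature that the analysis there does not use: their precision matrices are diagonally dominant. Such a matrix splits into *positive semidefinite* terms supported on pairs. More generally, a matrix has factor width at most $r$ if it splits into positive semidefinite terms supported on $r$ indices each [5]. For precision matrices of this kind we show that the answer is
$$\theta_r(\sigma):=\frac{\sigma}{\sigma+r(1-\sigma)},\qquad \sigma=\frac cN, \tag{2}$$
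up to a relative error $O(\sqrt{r^3K/c})$, uniformly in $N$ and $\Gamma$. Equivalently, the worst-case variance inflation of the best design is $1+r(N-c)/c$. Correlation multiplies the excess variance caused by down-sampling by $r$.

For uncorrelated noise, $r=1$, the question is the subset selection problem for matrices [3, 12, 17]. There Kozyrev and Osinsky [12] guarantee the fraction $(\sqrt c-\sqrt{K-1})^2/N$. These results rely on the additivity of (1) over sensors, which correlation destroys. Work on correlated noise provides relaxations of the design problem [2, 13, 15] and asymptotically optimal designs on an interval [9]. It also provides greedy guarantees relative to the best design, which deteriorate with the conditioning of $\Gamma$ [7, 8]. Diagonal dominance replaces a condition number bound in [11], for the different task of learning a graphical model.

The closest tool we know is the generalized column subset selection of Cai, Xu and Xu [6], which could be applied to the terms of the splitting. It counts terms rather than sensors. Charging $r$ sensors for each term, and using only the span of the chosen terms, cannot guarantee more than $\sigma/r$. Our proofs also use two further effects: chosen terms share sensors, and every chosen sensor lowers the dimension of the remaining problem. Together these give the sharp curve (2) at every sampling ratio. We are not aware of an earlier determination of this curve for any $r\ge2$.

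Section 2 collects the two tools, factor width and a barrier function. Section 3 gives the extremal example, the sampling result (Theorem 1), the fixed-budget result (Theorem 2), and the smallest budget with a positive guarantee. Section 4 specializes to the setting of [10], and Section 5 concludes.

## 2. Technical preparations

We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the spectral norm of a matrix.

### 2.1. Factor width and whitening

The precision matrix has *factor width at most $r$* if it is a finite sum
$$\Gamma^{-1}=\sum_j b_jb_j^\top,\qquad B_j:=\operatorname{supp}b_j,\quad 1\le|B_j|\le r. \tag{3}$$
We call the sets $B_j$ *blocks*. A sensor may lie in any number of blocks, so $\Gamma^{-1}$ may be dense.

Factor width at most two is equivalent to diagonal dominance after a diagonal rescaling [5]. These are the walk-summable Gaussian models, see [11]. Also, (3) holds whenever $\mathsf L\eta$ is white noise for an invertible $\mathsf L$ with at most $r$ nonzero entries per row. This covers autoregressions of order $r-1$ and, with $r=5$, noise defined by a five-point discretization of an elliptic equation.

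Set
$$F=\Gamma^{-1/2}G,\qquad u_j=\Gamma^{1/2}b_j,\qquad a_j=F^\top u_j=G^\top b_j.$$
Let $P_S$ be the orthogonal projector onto $\operatorname{span}\{\Gamma^{1/2}e_\xi:\xi\in S\}$, and let $P_S^\perp=I-P_S$. The spanning vectors have Gram matrix $\Gamma_{SS}$, so
$$\mathcal I(S)=F^\top P_SF. \tag{4}$$
In particular, $\mathcal I(S)$ increases with $S$. With $\ell_j(S):=|P_S^\perp u_j|^2$, the splitting (3) gives
$$\sum_ju_ju_j^\top=I,\qquad \sum_j\ell_j(S)=N-|S|,\qquad P_S^\perp u_j=0\ \text{ if }B_j\subset S. \tag{5}$$
For graph Laplacians the $\ell_j$ are normalized effective resistances, and the middle identity is Foster's theorem.

### 2.2. A barrier function

We control largest eigenvalues with the barrier of Batson, Spielman and Srivastava [4], in the smoothed form of Allen-Zhu, Liao and Orecchia [1]. For $\gamma>0$ and symmetric $\mathsf U\in\mathbb R^{K\times K}$, let
$$\Psi(\mathsf U)=\min_{v>\lambda_{\max}(\mathsf U)}\big\{v+\gamma^2\operatorname{tr}(vI-\mathsf U)^{-1}\big\}.$$
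This function is monotone in the Loewner order. It is convex, being a partial minimum of a jointly convex function. The choice $v=\lambda_{\max}(\mathsf U)+\gamma\sqrt K$ shows
$$\lambda_{\max}(\mathsf U)\le\Psi(\mathsf U)\le\lambda_{\max}(\mathsf U)+2\gamma\sqrt K. \tag{6}$$
At the minimizing $v$, put $Z=\gamma(vI-\mathsf U)^{-1}\succ0$. Stationarity gives $\operatorname{tr}Z^2=1$, hence $\|Z\|\le1$ and $\operatorname{tr}Z\le\sqrt K$.

**Lemma 1.** *Let $\mathsf A,\Delta_1,\Delta_2,\ldots$ be finitely many positive semidefinite matrices. Let $\alpha_0,\alpha_1,\ldots>0$ have sum at most $1$, and suppose $\|\mathsf A\|<\alpha_0\gamma$. Then*
$$\Psi\Big(\mathsf U+\mathsf A-\sum_i\Delta_i\Big)-\Psi(\mathsf U)\le\frac{\operatorname{tr}Z^2\mathsf A}{1-\|\mathsf A\|/(\alpha_0\gamma)}-\sum_i\frac{\operatorname{tr}Z^2\Delta_i}{1+\|Z^{1/2}\Delta_iZ^{1/2}\|/(\alpha_i\gamma)}.$$

*Proof.* For symmetric $\mathsf E$, put $\mathsf M=Z^{1/2}\mathsf EZ^{1/2}/\gamma$. If $\mathsf M\prec I$, keeping $v$ fixed gives
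$$\Psi(\mathsf U+\mathsf E)-\Psi(\mathsf U)\le\gamma\operatorname{tr}\big[Z\mathsf M(I-\mathsf M)^{-1}\big].$$
We have $\gamma\operatorname{tr}Z\mathsf M=\operatorname{tr}Z^2\mathsf E$. The right side is therefore at most $\operatorname{tr}Z^2\mathsf E/(1-\|\mathsf M\|)$ when $\mathsf E\succeq0$, and at most $\operatorname{tr}Z^2\mathsf E/(1+\|\mathsf M\|)$ when $\mathsf E\preceq0$. Apply this to $\mathsf E=\mathsf A/\alpha_0$ and $\mathsf E=-\Delta_i/\alpha_i$. Convexity, with any remaining weight placed on $\mathsf E=0$, gives the claim. ∎

## 3. The general theory

### 3.1. Setup and the worst case

**Assumption 1.** The matrix $G$ has rank $K$, and $\Gamma^{-1}$ is given with a splitting (3), where $1\le r<N$.

For an integer budget $1\le c\le N$, the quantity in question is
$$\Theta_r(N,K,c):=\inf_{\Gamma,G}\ \max_{|S|\le c}\ \lambda_{\min}\big(\mathcal I(\Xi)^{-1}\mathcal I(S)\big),$$
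where the infimum runs over all pairs satisfying Assumption 1. An upper bound comes from one family of examples.

**Example 1.** Let $K=1$, let $G=\mathbf 1$ be the all-ones vector, and let $\Gamma^{-1}=\alpha I+\mathbf 1\mathbf 1^\top$ with $\alpha>0$. Then $\Gamma=\alpha^{-1}\big(I-\mathbf 1\mathbf 1^\top/(N+\alpha)\big)$, and $G_S$ is an eigenvector of $\Gamma_{SS}$. Every design of size $c$ has
$$\frac{\mathcal I(S)}{\mathcal I(\Xi)}=\frac{\alpha c}{N(N-c+\alpha)}. \tag{7}$$

As $\alpha\to0$, every proper subset loses all the information. Yet all terms in the pair expansion of $G^\top\Gamma^{-1}G$ are positive numbers. Sampling them in proportion to their size, as in [10], therefore returns $\mathcal I(\Xi)$ exactly from a single pair.

Now let $r\ge2$ and $\alpha=(N-r)/(r-1)$. Then $\Gamma^{-1}$ is a multiple of $\sum_{|B|=r}\mathbf 1_B\mathbf 1_B^\top$, so (3) holds. The ratio (7) is nondecreasing in $\alpha$ and equals $\theta_r(c/N)$ at $\alpha=N/(r-1)$. For $r=1$, take $\Gamma=I$ instead. For general $K$, take any $G$ of rank $K$ with first column $\mathbf 1$, and compare the $(1,1)$ entries of the FIMs. In all cases,
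$$\Theta_r(N,K,c)\le\theta_r(c/N). \tag{8}$$

### 3.2. Design through sampling

We keep the independent sampling of [10] and apply it to the blocks of (3). Given intensities $\pi_j\ge0$ with total $\lambda=\sum_j\pi_j>0$, draw a Poisson$(\lambda)$ number of blocks independently from $\pi/\lambda$. Their union $S$ is the *Poisson design* with intensities $\pi$.

**Theorem 1.** *Under Assumption 1, every Poisson design satisfies $\operatorname{Var}|S|\le r\,\mathbb E|S|$. Moreover:*

*(a) If $\pi_j\propto|G^\top b_j|^2$, then*
$$\mathbb E\operatorname{tr}\mathcal I(S)\ge\theta_r(\mathbb E|S|/N)\operatorname{tr}\mathcal I(\Xi).$$

*(b) For every $0<c<N$ there are intensities, depending only on $c$, $r$ and the splitting (3), such that $\mathbb E|S|\le c$ and*
$$\mathbb E\,\mathcal I(S)\succeq\theta_r(c/N)\,\mathcal I(\Xi)\qquad\text{for all }K\text{ and all }G\in\mathbb R^{N\times K}.$$

To prove this we spread the draws over a unit time interval. Let $\mathsf N_j$ be independent Poisson processes of rates $\pi_j$. Let $S_s$ be the union of the blocks drawn by time $s$, so that $S=S_1$. Define
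$$\bar\ell_j(s)=\mathbb E\,\ell_j(S_s),\qquad \tau_j=\Big(\int_0^1\frac{ds}{\bar\ell_j(s)}\Big)^{-1}.$$
Both lie in $[e^{-\lambda}|u_j|^2,\,|u_j|^2]$ and are continuous in $\pi$, also at $\pi=0$.

**Lemma 2.** *Let $\sigma=\mathbb E|S|/N$. Then*
$$\sum_j\tau_j\le\frac{r(1-\sigma)}{\sigma}\,\lambda. \tag{9}$$
*Let $f\in\mathbb R^N$ satisfy $\langle u_j,f\rangle=0$ whenever $\pi_j=0$. Then for every $\theta\in\mathbb R$,*
$$\mathbb E|P_Sf|^2\ge(2\theta-\theta^2)|f|^2-\theta^2\sum_{j:\pi_j>0}\frac{\tau_j}{\pi_j}\langle u_j,f\rangle^2. \tag{10}$$

*Proof.* Put $\nu_\xi=\sum_{j:\xi\in B_j}\pi_j$ and $q=1-\sigma=N^{-1}\sum_\xi e^{-\nu_\xi}\in(0,1)$. By (5) and two applications of Jensen's inequality,
$$\sum_j\bar\ell_j(s)=\sum_\xi e^{-s\nu_\xi}\le Nq^s\quad(0\le s\le1),\qquad N\log\frac1q\le\sum_\xi\nu_\xi\le r\lambda.$$
Let $C=\int_0^1q^{-s}ds=\sigma/(q\log(1/q))$. The Cauchy–Schwarz inequality gives $C^2\tau_j\le\int_0^1q^{-2s}\bar\ell_j(s)\,ds$. Summing over $j$ yields $\sum_j\tau_j\le N/C\le rq\lambda/\sigma$, which is (9).

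For (10) we construct an unbiased estimator of $f$ that lies in the range of $P_S$, in the spirit of Maurey's empirical method. Set
$$X=f+\sum_{j:\pi_j>0}\langle u_j,f\rangle\int_0^1\frac{\tau_j}{\pi_j\bar\ell_j(s)}\,P^\perp_{S_{s-}}u_j\,\big(d\mathsf N_j(s)-\pi_j\,ds\big).$$
The integrands are bounded and predictable. The integrals are thus centered and mutually uncorrelated, and the isometry for compensated Poisson integrals gives
$$\mathbb EX=f,\qquad \mathbb E|X|^2=|f|^2+\sum_{j:\pi_j>0}\frac{\tau_j}{\pi_j}\langle u_j,f\rangle^2.$$

Now apply $P_S^\perp$, noting that $P_S^\perp P^\perp_{S_{s-}}=P_S^\perp$. The jump terms vanish, because a jump of $\mathsf N_j$ forces $B_j\subset S$. Since $\int_0^1\tau_j/\bar\ell_j(s)\,ds=1$, what remains is
$$P_S^\perp X=P_S^\perp\Big(f-\sum_j\langle u_j,f\rangle u_j\Big)=0.$$
Hence $0\le|P_Sf-\theta X|^2=|P_Sf|^2-2\theta\langle f,X\rangle+\theta^2|X|^2$. Taking expectations proves (10). ∎

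*Proof of Theorem 1.* (a) Sum (10) over the columns $f$ of $F$. We have $\pi_j=\lambda|a_j|^2/\operatorname{tr}\mathcal I(\Xi)$, so (4) and (9) give
$$\mathbb E\operatorname{tr}\mathcal I(S)\ge\Big(2\theta-\theta^2-\theta^2\frac{r(1-\sigma)}\sigma\Big)\operatorname{tr}\mathcal I(\Xi)=\Big(2\theta-\frac{\theta^2}{\theta_r(\sigma)}\Big)\operatorname{tr}\mathcal I(\Xi).$$
Choose $\theta=\theta_r(\sigma)$.

(b) Let $t=c/(r(N-c))$. The continuous map $\pi\mapsto t\,\tau(\pi)$ sends the box $\prod_j[0,t|u_j|^2]$ into itself. By Brouwer's theorem it has a fixed point, and all entries of the fixed point are positive. There (9) reads $1/t\le r(1-\sigma)/\sigma$, that is, $\sigma\le c/N$. With $\theta=t/(1+t)=\theta_r(c/N)$, inequality (10) becomes $\mathbb EP_S\succeq\theta I$. Now use (4).

For the variance, let $\nu_{\xi\zeta}$ be the total intensity of the blocks containing both $\xi$ and $\zeta$. The indicators of $\xi\notin S$ and $\zeta\notin S$ have covariance
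$$\mathbb P(\xi,\zeta\notin S)\,(1-e^{-\nu_{\xi\zeta}})\le e^{-\nu_\xi}\nu_{\xi\zeta}.$$
The sum over $\zeta$ is at most $r\nu_\xi e^{-\nu_\xi}\le r\,\mathbb P(\xi\in S)$. Summing over $\xi$ finishes the proof. ∎

**Remark 1 (Role of the variance bound).** A bound on $\mathbb E|S|$ alone would be of no use, since one could take all sensors with probability $c/N$ and none otherwise. With the variance bound, Theorem 1 is sharp. Indeed, $\theta_r$ is increasing and $\theta_r''\le2r^2$. So in the extremal case of Example 1, any random design with $\mathbb E|S|\le c$ and $\operatorname{Var}|S|\le rc$ keeps an expected fraction of at most $\theta_r(c/N)+r^3c/N^2$.

**Remark 2 (Explicit intensities).** The intensities in (b) are defined by a fixed point. For $c\ll N$ they can be replaced by the leverage scores used in [16], namely $\pi_j=t\,b_j^\top\Gamma b_j$ with $t=c/(rN)$. Then $\mathbb E|S|\le r\lambda=c$ and $\tau_j/\pi_j\le1/t$, so (10) gives $\mathbb E\,\mathcal I(S)\succeq\frac{c}{c+rN}\,\mathcal I(\Xi)$.

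### 3.3. Design under a fixed budget

An experiment needs one design that respects the budget and works in all parameter directions at once. Our main result provides it.

**Theorem 2.** *For all $1\le r<N$ and $1\le K,c\le N$,*
$$\Big(1-175\sqrt{r^3K/c}\Big)\,\theta_r(c/N)\ \le\ \Theta_r(N,K,c)\ \le\ \theta_r(c/N).$$

The lower bound is constructive. After replacing $G$ by $G\,\mathcal I(\Xi)^{-1/2}$, we may assume $\mathcal I(\Xi)=\sum_ja_ja_j^\top=I$. We track two matrices:
$$\mathsf R(S)=I-\mathcal I(S),\qquad \mathsf D(S)=\sum_{\xi\notin S}\mathsf D_\xi,\quad\text{where}\quad\mathsf D_\xi=\frac1r\sum_{j:\xi\in B_j}a_ja_j^\top.$$
The first is the missing information. The second weights each block by the number of its sensors still to be paid for. Both lie between $0$ and $I$.

Put $m=N-c$, and suppose for now that $\varepsilon>0$ satisfies
$$\varepsilon^2\ge r^3K/c,\qquad m\ge60\Lambda,\quad\text{where }\Lambda:=\varepsilon N/r. \tag{11}$$
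To a design with $|S|\le c$ we attach the numbers
$$n=N-|S|,\qquad z=\frac Nn,\qquad w=1+\frac{z-1}r,\qquad \beta=\frac nm-1.$$
Note that $z\le rw$. At $|S|=c$, the numbers $z$ and $w$ take the values $z_*=N/m$ and $w_*=1+t$, where $t=c/(rm)$. We use the barrier with $\gamma=18r\sqrt K\,w_*z_*/\Lambda$ and define
$$\mathsf U(S)=w^2\,\mathsf R(S)+\frac{\beta z^2}{r}\,\mathsf D(S),\qquad \Phi(S)=\Psi(\mathsf U(S))-24\varepsilon w_*(w-1).$$
At the start $\mathsf U\preceq w_*I$, and at $|S|=c$ we have $\mathsf U=w_*^2\mathsf R$. If $\lambda_{\max}(\mathsf U)$ did not grow, we would end with $\mathsf R\preceq I/w_*=(1-\theta_r(c/N))I$. The following algorithm nearly achieves this.

> **Algorithm 1: Greedy block selection**
>
> **Input:** $G$, the splitting (3), and $c,\varepsilon$ satisfying (11).
> **Output:** a design $S$ with $|S|\le c$.
>
> 1. Set $S\leftarrow\emptyset$.
> 2. While $|S|\le c-r$ and $\mathsf D(S)\ne0$, choose a block $B_j\not\subset S$ minimizing $\Phi(S\cup B_j)$, and set $S\leftarrow S\cup B_j$.
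> 3. Return $S$.

There are at most $c$ rounds. Each evaluates $\Phi$ once per block, by linear algebra and a scalar convex minimization. The key step is the next lemma, proved in Appendix A.

**Lemma 3.** *Assume (11). If $|S|\le c-r$, $\mathsf D(S)\neq0$ and $\mathsf U(S)\preceq2w_*I$, then some block $B_j\not\subset S$ satisfies $\Phi(S\cup B_j)\le\Phi(S)$.*

*Proof of Theorem 2.* The upper bound is (8). For the lower bound, we first show that under (11), with $\varepsilon\le1/61$, Algorithm 1 returns a design with
$$\mathcal I(S)\succeq(1-61\varepsilon)\,\theta_r(c/N)\,I. \tag{12}$$

Since $1/m=rt/c$, condition (11) gives
$$2\gamma\sqrt K=36\,\frac{r^3K}{\varepsilon c}\,tw_*\le36\varepsilon tw_*,\qquad \varepsilon t\le\frac\Lambda m\le\frac1{60}.$$
As $\mathsf U(\emptyset)=I+t\,\mathsf D(\emptyset)\preceq w_*I$, inequality (6) yields $\Phi(\emptyset)\le w_*(1+36\varepsilon t)$. Whenever $\Phi(S)\le\Phi(\emptyset)$, it follows that
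$$\lambda_{\max}(\mathsf U(S))\le w_*(1+60\varepsilon t)\le2w_*. \tag{13}$$
By Lemma 3 and induction, $\Phi$ never increases, and (13) holds throughout the run.

Suppose the algorithm stops with $\mathsf D(S)=0$. Then every $j$ has $a_j=0$ or $B_j\subset S$. Hence $\mathsf R(S)=\sum_jF^\top P_S^\perp u_ja_j^\top=0$, and (12) holds.

Otherwise it stops with $m\le n<m+r$, and
$$w_*-w=\frac{N(n-m)}{rnm}\le\frac{z_*}{m}\le\frac{r^2}{c}\,tw_*\le\varepsilon^2tw_*.$$
Together with $w^2\mathsf R\preceq\mathsf U$ and (13), this gives
$$\lambda_{\max}(\mathsf R(S))\le\frac{1+60\varepsilon t}{w_*(1-\varepsilon^2t)^2}\le\frac{(1+60\varepsilon t)(1+3\varepsilon^2t)}{1+t}\le\frac{1+61\varepsilon t}{1+t}.$$
Since $t/(1+t)=\theta_r(c/N)$, this is (12).

It remains to remove condition (11). We may assume $175\sqrt{r^3K/c}<1$. Put
$$\varepsilon=\sqrt{2r^3K/c},\qquad c'=\min\big\{c,\ N-\lceil60\varepsilon N/r\rceil\big\}.$$
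Then $122\varepsilon\le175\sqrt{r^3K/c}<1$ and $\varepsilon N/r\ge1$, so $\lceil60\varepsilon N/r\rceil\le61\varepsilon N/r\le N/2$. Thus $c'\ge c/2$, and (11) holds for the budget $c'$. If $c'<c$, then
$$1-\theta_r(c'/N)\le r(N-c')/N\le61\varepsilon.$$
In either case $\theta_r(c'/N)\ge(1-61\varepsilon)\theta_r(c/N)$. Applying (12) with budget $c'$ gives at least the fraction $(1-122\varepsilon)\theta_r(c/N)$. ∎

### 3.4. Small budgets

We have not optimized the constant in Theorem 2, and its lower bound is void when $c$ is a small multiple of $K$. For that range we adapt the volume sampling bound for uncorrelated noise [3]. This identifies the smallest budget with a positive guarantee.

**Proposition 1.** *Under Assumption 1, if $c\ge rK$, then some design with $|S|\le c$ satisfies*
$$\frac1K\operatorname{tr}\big(\mathcal I(\Xi)\,\mathcal I(S)^{-1}\big)\le\frac{N-K+1}{\lfloor c/r\rfloor-K+1}. \tag{14}$$
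*For $c<N$, one has $\Theta_r(N,K,c)>0$ if and only if $c\ge rK$.*

*Proof.* Let $k=\lfloor c/r\rfloor$ and normalize $\mathcal I(\Xi)=I$. Choose orthonormal coordinates in which the columns of $F$ are the first $K$ unit vectors. For a set $E$ of $k$ block indices, let $U_E$ have columns $u_j$, $j\in E$, and put $\omega_E=\det U_E^\top U_E$. If $\omega_E>0$, let $\mathsf M_E$ be the leading $K\times K$ submatrix of the projector onto the range of $U_E$. By (4) and (5), $\mathsf M_E\preceq\mathcal I(\bigcup_{j\in E}B_j)$.

A principal minor of a rank-$k$ orthogonal projector, of order at most $k$, is the sum of the $k\times k$ principal minors containing it [14]. So for $J\subset\{1,\dots,K\}$, the Cauchy–Binet formula and (5) give
$$\sum_E\omega_E\det(\mathsf M_E)_{JJ}=\sum_{L\supset J,\,|L|=k}\ \sum_E\det\big((U_E)_{L,:}\big)^2=\binom{N-|J|}{k-|J|}.$$
Using this for $|J|=K-1$ and $|J|=K$, we obtain
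$$\frac{\sum_E\omega_E\operatorname{tr}\operatorname{adj}\mathsf M_E}{\sum_E\omega_E\det\mathsf M_E}=K\,\frac{N-K+1}{k-K+1}.$$
Some invertible $\mathsf M_E$ therefore has $\operatorname{tr}\mathsf M_E^{-1}$ at most this ratio. This proves (14), and with it $\Theta_r>0$.

Conversely, let $c<\min\{rK,N\}$. Divide $\min\{rK,N\}$ sensors into $K$ nonempty groups of size at most $r$. Let the columns of $G$ be their indicator vectors, and set $\Gamma^{-1}=\alpha I+GG^\top$. Every design of size at most $c$ misses a sensor in some group. The groups have independent noise, so by (7) the corresponding diagonal entry of $\mathcal I(S)$ is at most $\alpha$ times that of $\mathcal I(\Xi)$. Let $\alpha\to0$. ∎

## 4. Application to potential reconstruction with correlated noise

The test problem of [10] recovers $K$ coefficients of the potential $p$ in a Schrödinger equation from point values of the solution on a grid. Three correlated noise models are considered there, with global, nearest-neighbor and midrange interactions. In each, $Q=\Gamma^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. Therefore
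$$Q=\sum_{\xi<\zeta}|Q_{\xi\zeta}|\,(e_\xi-e_\zeta)(e_\xi-e_\zeta)^\top+\sum_\xi(Q\mathbf 1)_\xi\,e_\xi e_\xi^\top$$
is a splitting with $r=2$, and the relevant fraction is
$$\theta_2(c/N)=\frac{c}{2N-c}.$$

**Sampling distributions.** Theorem 1(a) draws a pair with intensity proportional to $|Q_{\xi\zeta}|\,|G_{\xi,:}-G_{\zeta,:}|^2$, and a single sensor with intensity proportional to $(Q\mathbf 1)_\xi|G_{\xi,:}|^2$. Like the rule in [10], it needs only entries of $Q$ and rows of $G$. The distribution in Theorem 1(b) does not involve $G$. Its guarantee in expectation thus holds for every background potential $p_*$ and every source term.

**Small designs.** For the values $K=9$ and $N=841$ used in [10], Proposition 1 applies from $c=18$ on. With $c=100$, it gives a design whose average variance inflation (14) is at most $833/42<20$, under each of the three noise models.

**Sharpness for this sign pattern.** Example 1 has positive off-diagonal entries, but requiring nonpositive ones does not improve the law. Recall the Schur complement identity
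$$g_S^\top(\Gamma_{SS})^{-1}g_S=\min\{v^\top Qv:\ v_S=g_S\}. \tag{15}$$
Let $\mathsf L$ be the Laplacian of the complete bipartite graph with $N/2$ vertices on each side, and let $g=\pm1$ on the two sides. Suppose $S$ contains the fractions $\sigma_1,\sigma_2$ of the sides, with $\sigma_1+\sigma_2=2\sigma$. Put $\theta=\theta_2(\sigma)$, and take $v=g$ on $S$ and $v=-\theta g$ elsewhere. Then
$$\frac{v^\top\mathsf Lv}{g^\top\mathsf Lg}=\sigma_1\sigma_2+\frac{(1-\theta)^2}{2}(\sigma-\sigma_1\sigma_2)+\theta^2(1-2\sigma+\sigma_1\sigma_2).$$
This increases with $\sigma_1\sigma_2$ and equals $\theta$ at the largest possible value $\sigma_1\sigma_2=\sigma^2$. So for $G=g$ and $Q=\mathsf L+\alpha I$, no design keeps more than $\theta_2(\sigma)$ in the limit $\alpha\to0$.

**A statement about graphs.** Apply Theorem 2 and (15) to $\mathsf L+\alpha I$ for an arbitrary weighted graph Laplacian $\mathsf L$, and let $\alpha\to0$. For every function $g$ on the $N$ vertices, there is then a set of at most $N/2$ vertices such that any function agreeing with $g$ on it has at least $\frac13-O(N^{-1/2})$ times the Dirichlet energy of $g$. The bipartite example shows that $\frac13$ is optimal.

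## 5. Discussion

We have determined how much of the full-data FIM a small design can be guaranteed to hold under correlated noise. The worst case depends on the noise through the number $r$ of sensors per positive semidefinite term of the precision matrix, whatever the strength of the correlations. For $r=2$ this supports the pair sampling proposed in [10]: applied to a positive semidefinite splitting, it retains an optimal worst-case share of the actual information.

Two questions remain. We do not know the true order of the error term in Theorem 2 for $r\ge2$. We also have no efficient method for computing the fixed point in Theorem 1(b), although Theorem 1(a), Remark 2 and Algorithm 1 do not need it.

## Appendix A. Proof of Lemma 3

Write $\mathsf R,\mathsf D,\mathsf U,\ell_j$ for the values at $S$, and let $Z$ be the matrix attached to $\mathsf U$ in Section 2.2. Put $\delta=\Lambda/n\le1/60$. By (11), $\Lambda^2\ge rN\ge60r\Lambda$, so $\Lambda\ge60r$. In particular $r/(n-r)\le\delta$.

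**Step 1: the effect of one block.** Let $k_j=|B_j\setminus S|$ and $\kappa_j=k_j/(n-k_j)$. Then
$$\kappa_j\le\delta,\qquad \frac{k_j}n\le\kappa_j\le(1+\delta)\frac{k_j}n.$$
Marking values at $S\cup B_j$ by a prime, we have
$$z'=(1+\kappa_j)z,\qquad w'=w+\frac{\kappa_jz}{r},\qquad \beta'z'^2=(1+\kappa_j)(\beta-\kappa_j)z^2.$$
Set $\beta_0=\beta-r/(n-r)$. This is nonnegative because $n-r\ge m$, and
$$\beta_0\le(1+\kappa_j)(\beta-\kappa_j)\le\beta+\kappa_j\beta-\frac{k_j}n.$$
Since $z\le rw$, we also have $w'^2-w^2\le2(1+\delta)\kappa_jzw/r$.

Let $h_j=F^\top P_S^\perp u_j$. By (5),
$$\sum_jh_jh_j^\top=\sum_jh_ja_j^\top=\mathsf R. \tag{16}$$
The range of $P_{S\cup B_j}$ contains both the range of $P_S$ and the vector $P_S^\perp u_j$. Hence $\mathsf R'\preceq\mathsf R-h_jh_j^\top/\ell_j$. Terms with $\ell_j=0$ have $h_j=0$ and are omitted throughout. Combining these estimates gives
$$\mathsf U(S\cup B_j)\preceq\mathsf U+\mathsf A_j-\Delta_j-\widetilde\Delta_j-\sum_{\xi\in B_j\setminus S}\widehat\Delta_\xi, \tag{17}$$
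where
$$\mathsf A_j=(1+\delta)^2\frac{k_j}n\mathsf V,\qquad \mathsf V=\frac{2zw}r\mathsf R+\frac{\beta z^2}r\mathsf D\preceq2\mathsf U\preceq4w_*I,$$
$$\Delta_j=w^2\frac{h_jh_j^\top}{\ell_j},\qquad \widetilde\Delta_j=\frac{k_jz^2}{nr}\mathsf D,\qquad \widehat\Delta_\xi=\frac{\beta_0z^2}r\mathsf D_\xi.$$

**Step 2: the denominators.** We apply Lemma 1 to (17), with weight $1/4$ for each of $\mathsf A_j,\Delta_j,\widetilde\Delta_j$ and weight $1/(4r)$ for each $\widehat\Delta_\xi$. We have
$$\|\mathsf A_j\|\le\frac{4(1+\delta)^2rw_*}n,\qquad \|\widetilde\Delta_j\|\le\frac{z^2}n\le\frac{rw_*z_*}{n},\qquad \operatorname{tr}Z\mathsf U\le2\sqrt Kw_*.$$
Both $w^2\mathsf R$ and $\sum_{\xi\notin S}\widehat\Delta_\xi$ are dominated by $\mathsf U$. The choice $\gamma\Lambda=18r\sqrt Kw_*z_*$ therefore ensures
$$\frac{4\|\mathsf A_j\|}\gamma\le\delta,\qquad \frac{4\|\widetilde\Delta_j\|}\gamma\le\delta,\qquad \frac{4w^2}\gamma\operatorname{tr}Z\mathsf R\le\Lambda,\qquad \frac{4r}\gamma\sum_{\xi\notin S}\operatorname{tr}Z\widehat\Delta_\xi\le\Lambda. \tag{18}$$

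**Step 3: averaging over blocks.** Define
$$\mu_j=|Za_j|^2,\qquad d_\xi=\operatorname{tr}Z^2\mathsf D_\xi,\qquad x=w\operatorname{tr}Z^2\mathsf R,\qquad y=z\operatorname{tr}Z^2\mathsf D.$$
Then
$$\sum_{j:\xi\in B_j}\mu_j=rd_\xi,\qquad \sum_j\mu_jk_j=\frac{ry}z>0,$$
where positivity follows from $Z\succ0$ and $\mathsf D\ne0$. Put
$$H:=\frac{y(2x+\beta y)}n=\operatorname{tr}(Z^2\mathsf V)\sum_j\mu_j\frac{k_j}n\le4w_*\sum_j\mu_j\kappa_j. \tag{19}$$
We multiply the bound of Lemma 1 by $\mu_j$, sum over $j$, and estimate the four contributions with (18).

The matrices $\mathsf A_j$ contribute an increase of at most $\frac{(1+\delta)^2}{1-\delta}H$.

By the Cauchy–Schwarz inequality, (5) and (16), the matrices $\Delta_j$ contribute a decrease of
$$\sum_j\frac{w^2|Za_j|^2|Zh_j|^2}{\ell_j+4w^2h_j^\top Zh_j/\gamma}\ \ge\ \frac{w^2\big(\sum_ja_j^\top Z^2h_j\big)^2}{n+\Lambda}=\frac{x^2}{(1+\delta)n}.$$

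The matrices $\widetilde\Delta_j$ contribute a decrease of at least
$$\frac1{1+\delta}\sum_j\mu_j\frac{k_jzy}{nr}=\frac{y^2}{(1+\delta)n}.$$

By the Cauchy–Schwarz inequality over the $n$ sensors outside $S$, the matrices $\widehat\Delta_\xi$ contribute a decrease of at least
$$\sum_{\xi\notin S}\frac{\beta_0z^2d_\xi^2}{1+4r\operatorname{tr}(Z\widehat\Delta_\xi)/\gamma}\ \ge\ \frac{\beta_0y^2}{(1+\delta)n}.$$

**Step 4: conclusion.** We have $1+\beta_0\ge(1-\delta)(1+\beta)$ and
$$x^2+(1+\beta)y^2=y(2x+\beta y)+(x-y)^2\ge nH.$$
The three decreases therefore total at least $\frac{1-\delta}{1+\delta}H$. With (19), this yields
$$\sum_j\mu_j\big[\Psi(\mathsf U(S\cup B_j))-\Psi(\mathsf U)\big]\le\Big(\frac{(1+\delta)^2}{1-\delta}-\frac{1-\delta}{1+\delta}\Big)H\le6\delta H\le24w_*\sum_j\mu_j\,\delta\kappa_j.$$
Since $\delta\kappa_j=\varepsilon\kappa_jz/r=\varepsilon(w'-w)$, this says
$$\sum_j\mu_j\big[\Phi(S\cup B_j)-\Phi(S)\big]\le0.$$
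Blocks contained in $S$ contribute zero to this sum. The remaining blocks have positive total weight, because $\sum_j\mu_jk_j>0$. One of them therefore satisfies $\Phi(S\cup B_j)\le\Phi(S)$. ∎
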